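# GAINS AND LIMITS OF RANK WEIGHTING IN KERNEL REGRESSION AT A POINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaukis (2016) proposed letting each bandwidth in the Nadaraya-Watson estimator depend on the ranks of the predictor and the response, and left the choice of weights open. This work studies how much such weights can gain at an interior point of $\mathbb R^d$.

First, nonnegative rank weights cannot improve on the classical second order rate. Three fixed models are constructed, with i.i.d. errors and a zero or quadratic regression function. Every nonnegative weighting that depends only on the design and on each observation's own response rank has error of order at least $n^{-2/(4+d)}$ under one of them.

Second, response ranks give large gains under heavy tails. Suppose that the density of the predictor given the response is uniformly bounded and $\beta$-smooth at the point, that the design density is bounded below there, and that the response has a moment of order $p\in(1,2]$. Put $\gamma=\beta/(2\beta+d)$. One fixed choice of weights, with a signed kernel if $\beta>2$, attains the minimax rate $n^{-\min(\gamma,1-1/p)}$, up to a logarithm when the two exponents agree. If $1-1/p>\gamma$, a trimmed version with a selected bandwidth has standardized error above $z$ with probability at most
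$$C\exp\{-c\min(z^{1/\gamma},\;n^{1-\gamma p/(p-1)}\log z)\}.$$
It uses $p$ and the constants in the assumptions, but neither the scale of the response nor a confidence level. Up to constants, no rate optimal estimator has a better worst case exponent.

# CHAPTER I

# LITERATURE REVIEW

## 1.1 Kernel Regression with Ranks

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample, and let $g(x)=\mathrm E[Y\mid X=x]$. The estimator of Nadaraya (1964) and Watson (1964) averages the responses using a common bandwidth $h$. With $R_i$ and $S_i$ the ranks of $X_i$ and $Y_i$, Kaukis (2016) suggested the family
$$\frac{\sum_i\psi(R_i,S_i)\,K\big(\psi(R_i,S_i)(X_i-x)/h\big)\,Y_i}{\sum_i\psi(R_i,S_i)\,K\big(\psi(R_i,S_i)(X_i-x)/h\big)}. \tag{I.1}$$
That dissertation studies $\psi=R_i^{-1/2}$ through bias and variance approximations and by simulation. It also introduces $\psi=S_i^{-1/2}$, which it expects to be of narrower use, and it asks how $\psi$ should be chosen.

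For $d=1$, the standard estimator has error of order $n^{-2/5}$. This is the minimax order for two derivatives (Stone 1980). Further smoothness does not help a nonnegative weighting that depends only on the predictors, because at a minimum of $g$ all neighbors pull the estimate upward.

That argument fails once the weights depend on the responses, since the weights can then favor negative errors. Bandwidths built from pilot estimates can also reduce the order of the bias (Abramson 1982; Nakarmi, Sang, and Ge 2021). Chapter III shows that the barrier nevertheless holds for the whole family (I.1) when $K,\psi\ge0$ and $h$ is not chosen from the responses. No regularity of $\psi$ is needed.

## 1.2 Heavy Tails and Confidence Levels

A mean with a moment of order $p\le2$ can be estimated at confidence $1-e^{-t}$ with error of order $(t/n)^{1-1/p}$, and no better (Devroye et al. 2016). For $p=2$, trimming is one way to do so (Lugosi and Mendelson 2021). These estimators depend on $t$. Devroye et al. showed that the dependence can be removed when the variance is known, but not when it is unrestricted.

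For Lipschitz regression functions and finite variance, Ben-Hamou and Guyader (2023) obtained optimal deviation bounds with median-of-means estimators tuned to the confidence level. Ma, Verchand, and Samworth (2024) developed general lower bounds for quantiles of the error. Global rates under heavy tails are studied by Zhao and Yang (2023) for location-scale models, and by Li and Neykov (2026).

Chapter II assumes more than Ben-Hamou and Guyader do, namely smoothness of the conditional distribution. It does not assume a location-scale structure. Under this assumption the variance may be infinite, and the best possible tail of the error is determined at all confidence levels simultaneously when the scale is unknown. This tail and the lower bound of Chapter III appear to be new.

# CHAPTER II

# RESPONSE RANK WEIGHTED KERNEL REGRESSION

Let $X\in\mathbb R^d$ and take the point of estimation to be $0$. Fix $\beta>0$, $p\in(1,2]$ and a constant $A$ that is sufficiently large in terms of $\beta$ and $d$. Write
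$$\gamma=\frac{\beta}{2\beta+d},\qquad \kappa=1-\frac1p .$$
Let $f(u\mid y)$ be the density of $X$ given $Y=y$. The following assumptions are made, for some function $A(y)\ge1$.

1. $f(u\mid y)\le A(y)$ for all $u,y$.
2. For each $y$ there is a polynomial $\pi_y$ of degree less than $\beta$ with $|f(u\mid y)-\pi_y(u)|\le A(y)|u|^\beta$ for all $u$.
3. $f(0):=\mathrm E f(0\mid Y)\ge 1/A$.
4. $\sigma:=(\mathrm E|Y-\mathrm EY|^p)^{1/p}$ is positive and finite.

The target is $\theta=g(0)=\mathrm E[Yf(0\mid Y)]/f(0)$. Let $\mathcal P$ be the class of laws satisfying 1–4 with $A(y)\equiv A$. The scale $\sigma$ is unrestricted on $\mathcal P$, and $\|Y-\theta\|_p\le(1+A^2)\sigma$ there.

For an example, let $X$ have a smooth positive density $f$ on $[-\frac12,\frac12]^d$. Let $Y=g(X)+\varepsilon$, with $g$ smooth and $\varepsilon$ independent of $X$ with density $\phi$. Then $f(u\mid y)=f(u)\phi(y-g(u))/f_Y(y)$. If $|\phi^{(j)}|\le C_j\phi$ for all $j$, as for Student and logistic errors, then $A(y)$ can be taken constant. For normal errors it can be taken to grow polynomially.

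The kernel $K$ is bounded, satisfies $\int(1+|u|^\beta)|K(u)|\,du<\infty$, and has $\int K\pi=\pi(0)$ for every polynomial $\pi$ of degree less than $\beta$. For $\beta\le2$ the normal kernel qualifies.

Ties are broken at random, and any ratio with a zero denominator is replaced by the median $Y_{(\lceil n/2\rceil)}$. Throughout, $n$ is sufficiently large. In this chapter, positive constants $c,C$ depend only on $\beta,d,p,A,K$ unless stated otherwise.

Let $r_i=\min(S_i,\,n+1-S_i)$. For $\lambda\ge1$, define
$$b_i=(\lambda/r_i)^{1/(2\beta+d)},\qquad W_i=b_i^{-d}K(X_i/b_i).$$
The basic estimator is $\hat g=\sum W_iY_i/\sum W_i$ with $\lambda=1$. For $d=1$ and $\beta=2$, this is (I.1) with $h=1$ and $\psi=r_i^{1/5}$. Thus the $r$-th largest response receives the bandwidth that would be appropriate for a sample of size $r$.

## 2.1 Statistical Properties

Let $\mathcal Y$ be the $\sigma$-field generated by the responses and their ranks. Given $\mathcal Y$, the $X_i$ are independent with densities $f(\cdot\mid Y_i)$. This is the usual device for concomitants (Bhattacharya 1974). With $f_i=f(0\mid Y_i)$ and $A_i=A(Y_i)$, a change of variables gives
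$$
\begin{gathered}
|\mathrm E[W_i\mid\mathcal Y]-f_i|\le CA_i(\lambda/r_i)^\gamma,\\
\mathrm E[W_i^2\mid\mathcal Y]\le CA_i(r_i/\lambda)^{1-2\gamma},\qquad |W_i|\le C(r_i/\lambda)^{1-2\gamma}.
\end{gathered}\tag{II.1}
$$
Each value of $r_i$ occurs at most twice. Also, at least $r_i$ of the numbers $|Y_j-\theta|$ are as large as $|Y_i-\theta|$.

Let $\rho_n=n^{-\min(\gamma,\kappa)}$ if $\gamma\ne\kappa$, and let $\rho_n=(\log n/n)^\gamma$ otherwise.

**Theorem 2.1.1.** *Assume 1–4 and $\mathrm E[A(Y)^p(1+|Y-\theta|^p/\sigma^p)]\le B$. Then for all $z>0$,*
$$P(|\hat g-\theta|>z\sigma\rho_n)\le C(z^{-1}+\rho_n),$$
*where $C$ also depends on $B$. In particular, this holds uniformly on $\mathcal P$.*

*Proof.* Let $\zeta_i$ be either $1$ for all $i$, or $(Y_i-\theta)/\sigma$ for all $i$. Put $U=(n^{-1}\sum A_i^p|\zeta_i|^p)^{1/p}$. Then $\mathrm EU\le B^{1/p}$ and $|\zeta_i|\le U(n/r_i)^{1/p}$. By Hölder's inequality,
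$$H:=\frac1n\sum_iA_i|\zeta_i|r_i^{-\gamma}\le U\Big(\frac2n\sum_{r=1}^nr^{-\gamma/\kappa}\Big)^{\kappa}\le CU\rho_n .$$
By (II.1), the conditional mean of $n^{-1}\sum(W_i-f_i)\zeta_i$ is at most $CH$ in absolute value. Its conditional variance is at most
$$\frac C{n^2}\sum_iA_i\zeta_i^2r_i^{1-2\gamma}\le CH\max_i\frac{|\zeta_i|r_i^{1-\gamma}}n\le CHU\max_{r\le n}\Big(\frac rn\Big)^\kappa r^{-\gamma}\le CU^2\rho_n^2 .$$

Independent centered variables satisfy $\mathrm E|\sum\xi_i|^p\le2\sum\mathrm E|\xi_i|^p$ (von Bahr and Esseen 1965). Hence $n^{-1}\sum f_i\zeta_i$ is within $Cn^{-\kappa}$ of its mean in $L^1$. The means for the two choices of $\zeta_i$ are $f(0)$ and $0$. Therefore
$$\mathrm E\Big|\frac1n\sum W_i-f(0)\Big|\le C\rho_n,\qquad \mathrm E\Big|\frac1n\sum W_i(Y_i-\theta)\Big|\le C\sigma\rho_n .$$
Markov's inequality and assumption 3 finish the proof. □

For $d=1$ and $\beta=2$, the rate $n^{-2/5}$ thus needs only a moment of order greater than $5/3$.

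Next, the tail of the error is considered. For the rest of this section and in Section 2.2, assume $P\in\mathcal P$ and $\kappa>\gamma$. Define
$$k=\lceil n^{1-\gamma/\kappa}\rceil,\qquad I=\{i:r_i>k\},\qquad \alpha=\tfrac12(1/p+1-\gamma).$$
Then $(k/n)^\kappa\le2n^{-\gamma}$, $k\le2n^{1-2\gamma}$ and $1/p<\alpha<1-\gamma$.

Let $\hat g_\lambda$ be the point of $[Y_{(k+1)},Y_{(n-k)}]$ nearest to $\sum_IW_iY_i/\sum_IW_i$. This projection has no effect when $K\ge0$. Also put
$$\tilde\theta=\frac{\sum_If_iY_i}{\sum_If_i},\qquad \hat\sigma=\max_{i\in I}\,(r_i/n)^\alpha\,|Y_i-Y_{(\lceil n/2\rceil)}| .$$

The inequalities of Bernstein and Bennett will be used in the following forms (Boucheron, Lugosi, and Massart 2013). If $\Sigma$ is a sum of independent centered variables bounded by $b$ in absolute value, with total variance at most $v$, then
$$P(|\Sigma|>\sqrt{2vt}+bt)\le2e^{-t},\qquad P(|\Sigma|>kb)\le2\Big(\frac{ev}{kb^2}\Big)^k. \tag{II.2}$$

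**Lemma 2.1.2.** *There are a constant $z_0$ and an event $E\in\mathcal Y$ with $P(E^c)\le Cn^{-ck}$ such that:*

*(a) on $E$, $n^{-1}\sum_If_i\ge1/(2A)$ and $\hat\sigma\le C\sigma$;*

*(b) $P(E,\ |\tilde\theta-\theta|>z\sigma n^{-\gamma}/2)\le3z^{-k/2}$ for $z\ge z_0$;*

*(c) $P(\max_I|Y_i-\theta|>z\sigma n^{-\gamma})\le z^{-k/4}$ for $z\ge n^2$.*

*Proof.* Write $Z_i=Y_i-\theta$ and $\tau=\|Z_1\|_p\le C\sigma$. If $r_i\ge r$ and $|Z_i|>M$, then at least $r$ of the $|Z_j|$ exceed $M$. Thus
$$P\big(\max_{r_i\ge r}|Z_i|>M\big)\le\binom nr\Big(\frac\tau M\Big)^{pr}\le\Big(\frac{en\tau^p}{rM^p}\Big)^r. \tag{II.3}$$

For $M=6\tau(n/r)^\alpha$, this is at most $2^{-r}(r/n)^{(\alpha p-1)r}$. Splitting the sum over $r>k$ at $r=n^{1-\gamma}$ bounds it by $Cn^{-ck}$. Outside these events, $|Z_i|\le6\tau(n/r_i)^\alpha$ on $I$, so $\hat\sigma\le18\tau$. Further, $n^{-1}\sum_If_i\ge n^{-1}\sum_{i=1}^nf_i-2Ak/n$. By Hoeffding's inequality, this is at least $1/(2A)$ except with probability $e^{-cn}$. This proves (a).

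Now take $M=L\tau(n/k)^{1/p}$ with $L\ge1$. By (II.3), $\max_I|Z_i|\le M$ except with probability $(e/L)^k$. Since $1/p<1-\gamma$, the choice $L=c\sqrt z$ proves (c).

For (b), put $V_i=f_iZ_i1\{|Z_i|\le M\}$. Because $\mathrm Ef_iZ_i=0$,
$$n|\mathrm EV_1|\le nA\tau^pM^{1-p}\le AMk,\qquad n\mathrm EV_1^2\le nA^2\tau^pM^{2-p}=A^2M^2kL^{-p}.$$
By (II.2), $|\sum(V_i-\mathrm EV_i)|\le2AMk$ except with probability $2(e/L)^k$. At most $2k$ indices lie outside $I$. Hence, except with probability $3(e/L)^k$,
$$\Big|\frac1n\sum_If_iZ_i\Big|\le\frac{5AMk}n\le CL\sigma n^{-\gamma}.$$
Take $L=cz$ and use (a). □

**Lemma 2.1.3.** *There is a constant $C_0$ such that, on $E$,*
$$P\big(|\hat g_\lambda-\tilde\theta|>C_0\hat\sigma(\lambda/n)^\gamma\mid\mathcal Y\big)\le4e^{-\lambda}\qquad(1\le\lambda\le n/\log n). \tag{II.4}$$
*If $\beta>d$, then also*
$$P\big(|\hat g_1-\tilde\theta|>C_0\hat\sigma\sqrt t\,n^{-\gamma}\mid\mathcal Y\big)\le4e^{-t}\qquad(1\le t\le2k\log n). \tag{II.5}$$

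*Proof.* Let $\zeta_i$ be $\mathcal Y$-measurable with $|\zeta_i|\le(n/r_i)^\alpha$ on $I$. Put $e_r=(r/n)^{(\kappa-\gamma)/2}$. Then
$$|\zeta_i|/n\le n^{-\gamma}r_i^{\gamma-1}e_{r_i},\qquad \sum_{r\le n}e_r/r\le C .$$

Consider $n^{-1}\sum_I(W_i-f_i)\zeta_i$. If $r_i\le\lambda$, then $|W_i-f_i|\le C\le C(\lambda/r_i)^\gamma$. By (II.1), these terms and the conditional means of the remaining terms together contribute at most $C(\lambda/n)^\gamma$.

After centering, the remaining terms have total variance at most $C(\lambda/n)^{2\gamma}/\lambda$. Each is bounded by $C(\lambda/n)^\gamma\Delta/\lambda$, where
$$\Delta=\max_{\max(k,\lambda)<r\le n}e_r(\lambda/r)^\gamma\le1 .$$
By (II.2), with conditional probability at least $1-2e^{-t}$,
$$\Big|\frac1n\sum_I(W_i-f_i)\zeta_i\Big|\le C\Big(\frac\lambda n\Big)^\gamma\Big(1+\sqrt{\frac t\lambda}+\frac{t\Delta}\lambda\Big). \tag{II.6}$$

For $t=\lambda$, the right side is at most $C(\lambda/n)^\gamma$. For $\lambda=1$, checking the endpoints $r=k$ and $r=n$ gives $\Delta\le C(k^{-3\gamma/2}+n^{-\gamma})$. If $\beta>d$, then $\gamma>1/3$, so $\Delta^2k\log n\to0$. The right side of (II.6) is then at most $C\sqrt t\,n^{-\gamma}$ for $1\le t\le 2k\log n$. In both cases the bound tends to zero uniformly over the stated range.

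On $E$,
$$|\tilde\theta-Y_{(\lceil n/2\rceil)}|\le2A^2\hat\sigma\cdot\frac2n\sum_{r\le n}(n/r)^\alpha\le C\hat\sigma,$$
so $|Y_i-\tilde\theta|\le C\hat\sigma(n/r_i)^\alpha$ on $I$.

Apply (II.6) with $\zeta_i=1$ to get $n^{-1}\sum_IW_i\ge1/(4A)$. Then apply it to a multiple of $Y_i-\tilde\theta$, noting that $\sum_If_i(Y_i-\tilde\theta)=0$. Taking the ratio gives both claims. The projection cannot increase the distance to $\tilde\theta$, since $\tilde\theta\in[Y_{(k+1)},Y_{(n-k)}]$. □

**Theorem 2.1.4.** *If $\kappa>\gamma$ and $\beta>d$, then for all $z\ge2$,*
$$\sup_{\mathcal P}P(|\hat g_1-\theta|>z\sigma n^{-\gamma})\le C\exp\{-c\min(z^2,\,k\log z)\}.$$

*Proof.* Bounded values of $z$ are covered by enlarging $C$. The range $z\ge n^2$ is covered by Lemma 2.1.2(c). Otherwise, combine Lemma 2.1.2(a) and (b) with (II.5), taking $t$ to be a small multiple of $\min(z^2,k\log z)$. □

Thus a deterministic member of the family (I.1) has sub-Gaussian deviations over a polynomially long range, even when the variance is infinite.

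## 2.2 Bandwidth Selection

The term $z^2$ can be improved by selecting $\lambda$. The rule follows Lepskii (1990) and the combination of confidence levels in Devroye et al. (2016). Let $\Lambda$ be the set of powers of two in $[1,n/\log n]$. Let $\hat\lambda$ be the smallest $\lambda\in\Lambda$ such that
$$|\hat g_\lambda-\hat g_\mu|\le2C_0\hat\sigma(\mu/n)^\gamma\quad\text{for all }\mu\in\Lambda\text{ with }\mu\ge\lambda .$$

**Theorem 2.2.1.** *If $\kappa>\gamma$, then for all $z\ge2$,*
$$\sup_{\mathcal P}P(|\hat g_{\hat\lambda}-\theta|>z\sigma n^{-\gamma})\le C\exp\{-c\min(z^{1/\gamma},\,k\log z)\}.$$

*Proof.* As before, it is enough to treat $z$ between a large constant and $n^2$. Fix $\lambda\in\Lambda$ and work on $E$. By (II.4), with conditional probability at least $1-8e^{-\lambda}$,
$$|\hat g_\mu-\tilde\theta|\le C_0\hat\sigma(\mu/n)^\gamma\quad\text{for every }\mu\in\Lambda\text{ with }\mu\ge\lambda.$$
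In that case $\hat\lambda\le\lambda$. Comparing $\hat g_{\hat\lambda}$ with $\hat g_\lambda$ gives
$$|\hat g_{\hat\lambda}-\tilde\theta|\le3C_0\hat\sigma(\lambda/n)^\gamma\le C\sigma(\lambda/n)^\gamma .$$
Choose $\lambda$ within a factor of two of a small multiple of $\min(z^{1/\gamma},k\log z)$. The last bound is then at most $z\sigma n^{-\gamma}/2$, and Lemma 2.1.2 completes the proof. □

Integrating the tail gives $\mathrm E(\hat g_{\hat\lambda}-\theta)^2\le C\sigma^2n^{-2\gamma}$.

## 2.3 Asymptotic Comparison to Other Estimators

The next theorem shows that Theorems 2.1.1 and 2.2.1 are sharp, apart from the logarithm at $\gamma=\kappa$. Part (a) uses standard two point arguments. Part (b) adapts the comparison of rare event frequencies in Devroye et al. (2016).

**Theorem 2.3.1.** *Let $T$ be any estimator.*

*(a) For $1\le t\le n/2$,*
$$\sup_{\mathcal P}P\big(|T-\theta|\ge\tfrac18\sigma(t/n)^{\min(\gamma,\kappa)}\big)\ge\tfrac14e^{-2t}.$$

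*(b) Let $\kappa>\gamma$, and suppose $\sup_{\mathcal P}P(|T-\theta|>D\sigma n^{-\gamma})\le1/4$ for some $D\ge1$. Then for all $z\ge2$,*
$$\sup_{\mathcal P}P(|T-\theta|>z\sigma n^{-\gamma})\ge c\exp\{-C\min(z^{1/\gamma},\,k\log z)\}.$$
*Here the constants and the required sample size also depend on $D$.*

*Proof.* In every model below, $X$ is uniform on $[-\frac12,\frac12]^d$. Let $\chi$ be a smooth function supported in this cube, with $0\le\chi\le1$ and $\chi=1$ near $0$.

(a) Take binary responses with
$$g=\tfrac12\qquad\text{or}\qquad g(u)=\tfrac12+\tfrac14b^\beta\chi(u/b),\quad 0<b\le1. \tag{II.7}$$
Both laws lie in $\mathcal P$ and have $\sigma\le1$. For $b=(t/n)^{1/(2\beta+d)}$, the targets differ by $(t/n)^\gamma/4$, and the Kullback-Leibler divergence of the samples is at most $t/4$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6). This gives the bound with exponent $\gamma$.

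Next, let $P_q$ make $Y$ Bernoulli$(q)$ and independent of $X$. Then $\theta=q$ and $\sigma\le2q^{1/p}$. Take $q=t/n$ and compare $P_q$ with its reflection $Y\mapsto-Y$. Under both laws, all responses vanish with probability at least $e^{-2t}$. On that event, $T$ is at distance at least $q\ge\sigma q^\kappa/2$ from one of the two targets. This gives the exponent $\kappa$.

(b) Take $q=(4Dn^{-\gamma})^{1/\kappa}$, so that $nq\le Ck$. Under $P_q$, one has $D\sigma n^{-\gamma}\le q/2$. By the hypothesis and Markov's inequality, the event
$$G=\Big\{T\ge q/2,\ \sum Y_i\le2nq\Big\}$$
has $P_q(G)\ge1/4$.

Put $q'=q(4z)^{-p}$. Under $P_{q'}$, one has $z\sigma n^{-\gamma}\le q/8$, while $T-q'>q/4$ on $G$. The likelihood ratio of the samples on $G$ is at least $(4z)^{-2pnq}$. Hence
$$P_{q'}(|T-\theta|>z\sigma n^{-\gamma})\ge\tfrac14e^{-Ck\log z}.$$

If $t=(16z)^{1/\gamma}\le n/2$, part (a) supplies the other term of the minimum. Otherwise, $k\le2n^{1-2\gamma}$ gives $k\log z\le Cz^{1/\gamma}$, and the last display suffices. □

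Consequently, when $\kappa>\gamma$, one estimator can have error $O(\sigma(t/n)^\gamma)$ at confidence $1-e^{-t}$ for all $1\le t\le ck\log n$, and no estimator can do so for all $1\le t\le Ck\log n$. For $d=1$ and $\beta=p=2$, the threshold is of order $n^{1/5}\log n$.

Predictor ranks alone cannot produce these gains.

**Theorem 2.3.2.** *Let $T=\sum\omega_iY_i$, where the $\omega_i$ depend only on $X_1,\dots,X_n$ and sum to one. Put $\nu=\beta\kappa/(\beta+d\kappa)$. Then, for $z\ge2$,*
$$\sup_{\mathcal P}\frac{\mathrm E|T-\theta|}{\sigma}\ge cn^{-\nu},\qquad \sup_{\mathcal P}P(|T-\theta|>z\sigma n^{-\gamma})\ge\tfrac12(2zn)^{-p}.$$

*Proof.* Choose $b$ with $b^\beta=(nb^d)^{-\kappa}=n^{-\nu}$, and put $H=\sum\omega_i\chi(X_i/b)$. In the second model of (II.7), the conditional bias is $b^\beta(H-1)/4$. The first claim follows if $P(H\le1/2)\ge1/2$.

Otherwise, let $J=\{i:X_i\in[-b/2,b/2]^d\}$. With probability at least $1/4$, both $\sum_J|\omega_i|>1/2$ and $|J|\le4nb^d$. Let $Y$ be independent of $X$, equal to $\pm1$ with probability $q/2$ each, and zero otherwise. Then $\theta=0$ and $\sigma=q^{1/p}$. For $q=1/(8nb^d)$, on the event just described,
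$$\mathrm E[|T|\mid X_1,\dots,X_n]\ge q(1-q)^{|J|}\sum_J|\omega_i|\ge q/4 .$$
Dividing by $\sigma$ proves the first claim.

For the second claim, take $q=(2zn)^{-p}$ in the same model. Some $|\omega_i|$ is at least $1/n$. By the symmetry of $Y_i$, it follows that $P(|T|\ge1/n)\ge q/2$, and $1/n>z\sigma n^{-\gamma}$. □

For $p<2$, one has $\nu<\min(\gamma,\kappa)$. The second bound shows that the tails remain polynomial even for $p=2$.

# CHAPTER III

# A LOWER BOUND FOR ALL NONNEGATIVE RANK WEIGHTS

For $\beta>2$, the preceding chapter requires a kernel with negative values. It will now be shown that no choice of rank weights can replace them. Consider
$$\hat g_w=\frac{\sum_iw_{iS_i}Y_i}{\sum_iw_{iS_i}}, \tag{III.1}$$
where the $n^2$ entries $w_{is}\ge0$ are arbitrary measurable functions of $X_1,\dots,X_n$. This includes (I.1) for all $K,\psi\ge0$ and every $h$ that is fixed or chosen from the predictors.

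The entries may be very irregular in both indices. The first lemma below forces the weights of an accurate estimator to have some structure. The second controls sums of such weights when $X$ and $Y$ are dependent.

## 3.1 Sums over Ranks

In this section, constants are absolute. The first lemma uses the switching method for concentration functions; see Roos (2024) for related inequalities.

**Lemma 3.1.1.** *Let $S$ be a uniform random permutation of $\{1,\dots,n\}$.*

*(a) If $w_{is}\ge0$ and $P(\sum_iw_{iS_i}\le1)\ge1/2$, then $\sum_{i,s}\min(w_{is},1)\le16n$.*

*(b) Let $M$ be a real matrix with $P(|\sum_iM_{iS_i}|>1)\le\epsilon\le1/48$. Put $D_{ijst}=M_{is}-M_{js}-M_{it}+M_{jt}$. Then*
$$\#\{(i,j,s,t):|D_{ijst}|>2\}\le C\epsilon n^3,\qquad \sum_{i,j,s,t}\min(D_{ijst}^2,4)\le Cn^3 .$$

*Proof.* Suppose $V=\sum V_l$, where $0\le V_l\le b$ and $\mathrm EV_lV_m\le(1+C/n)\mathrm EV_l\,\mathrm EV_m$ for $l\ne m$. Then
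$$\operatorname{Var}V\le b\,\mathrm EV+\frac Cn(\mathrm EV)^2. \tag{III.2}$$
By Chebyshev's inequality, $P(V\le x)\ge1/2$ then implies $\mathrm EV\le\max(2x,16b)$. Taking $V_i=\min(w_{iS_i},1)$ proves (a).

For (b), order the rows and the columns independently at random, and group each into consecutive pairs. Match the $l$-th pair of rows to the $l$-th pair of columns in one of the two possible ways, according to an independent random sign $\xi_l$. If $n$ is odd, match the remaining row and column. The resulting permutation is uniform.

Given the orderings, the sum equals $T_0+\frac12\sum\xi_lD_l$, where $T_0$ is fixed and $D_l$ is the value of $D$ on the $l$-th quadruple. Two quadruples have the law of independent quadruples conditioned on disjointness, an event of probability at least $1-C/n$. So (III.2) applies to bounded nonnegative functions of the $D_l$.

If some $|D_l|>2$, the sum lies outside $[-1,1]$ with conditional probability at least $1/2$. Thus $V=\#\{l:|D_l|>2\}$ has $P(V>0)\le2\epsilon$. By the Cauchy-Schwarz inequality and (III.2),
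$$(\mathrm EV)^2\le2\epsilon\{\mathrm EV+2(\mathrm EV)^2\},$$
so $\mathrm EV\le4\epsilon$.

If $\sum D_l^2>8$, the Paley-Zygmund inequality gives $|\frac12\sum\xi_lD_l|>1$ with conditional probability at least $1/12$. By symmetry, the sum lies outside $[-1,1]$ with conditional probability at least $1/24$. Hence $P(\sum D_l^2>8)\le1/2$, and $\mathrm E\sum\min(D_l^2,4)\le64$.

There are $\lfloor n/2\rfloor$ quadruples, each uniform subject to $i\ne j$ and $s\ne t$. Since $D$ vanishes on all other quadruples, both claims follow. □

Now let $Y$ have a continuous law. Suppose the law $\mathbb P$ of $(X,Y)$ has density $\ell$ with respect to the product $\mathbb Q$ of its marginals. The same symbols denote the laws of the samples. Let $\mathcal G$ be generated by $X_1,\dots,X_n$ and the order statistics $y_s=Y_{(s)}$, and write $\ell_{is}=\ell(X_i,y_s)$.

The data in $\mathcal G$ form what is called a broken sample. The expansion of its likelihood ratio used below, and bounds like part (a), are known (Bai and Hsing 2005; Jiao, Wu, and Xu 2025). Part (c) is the additional fact needed here.

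**Lemma 3.1.2.** *Suppose $|\ell-1|\le1/2$.*

*(a) $|\mathbb P(G)-\mathbb Q(G)|\le0.3$ for every $G\in\mathcal G$.*

*(b) $\mathbb P(S_i=s\mid\mathcal G)\le9/n$.*

*(c) With $\mathbb P$-probability at least $0.99$, simultaneously for all real matrices $M$,*
$$\mathrm E_{\mathbb P}\Big[\Big(\sum_iM_{iS_i}-\frac1n\sum_{i,s}M_{is}\ell_{is}\Big)^2\,\Big|\,\mathcal G\Big]\le\frac Cn\sum_{i,s}M_{is}^2 .$$

*Proof.* On $\mathcal G$, the likelihood ratio is $L=\frac1{n!}\sum_\pi\prod_i\ell(X_i,Y_{\pi(i)})$. For index sets $I,J$ of size $m$, let $H_{IJ}$ be the average of $\prod_{i\in I}\{\ell(X_i,Y_{\pi(i)})-1\}$ over bijections $\pi:I\to J$. Expanding the product gives
$$L=\sum_{m=0}^n\binom nm^{-1}\sum_{|I|=|J|=m}H_{IJ}. \tag{III.3}$$
Since $\ell-1$ integrates to zero in each argument, the $H_{IJ}$ are orthogonal under $\mathbb Q$. Also $|H_{IJ}|\le2^{-m}$. Therefore $\mathrm E_{\mathbb Q}(L-1)^2\le\sum_{m\ge1}4^{-m}=1/3$, which proves (a).

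Given $\mathcal G$, the probability of $S=\pi$ is proportional to $\prod_i\ell_{i\pi(i)}$. Exchanging two values of $\pi$ changes this product by a factor of at most $9$. This proves (b).

For (c), put $\xi_{is}=1\{S_i=s\}-\ell_{is}/n$ and $\Gamma_{is,jt}=\mathrm E_{\mathbb P}[\xi_{is}\xi_{jt}\mid\mathcal G]$. It must be shown that $\Gamma$ has operator norm at most $C/n$.

By (b), the diagonal entries are $O(1/n)$. The entries with exactly one of $i=j$ and $s=t$ are $O(1/n^2)$. These entries together form a symmetric matrix with absolute row sums $O(1/n)$, so its norm is $O(1/n)$.

For $i\ne j$ and $s\ne t$,
$$\Gamma_{is,jt}=\frac{\ell_{is}\ell_{jt}}{n^2L}\,\Delta_{is,jt},\qquad \Delta_{is,jt}=\frac n{n-1}L^{is,jt}-L^{is}-L^{jt}+L .$$
Here a superscript means that $L$ is computed from the smaller sample with the indicated predictors and responses deleted. The sum of all $\Delta_{is,jt}^2$ is unchanged by relabeling the responses. Its expectation may therefore be computed with the original, independent labels.

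By (III.3), $\Delta_{is,jt}$ has the same expansion as $L$, with each $H_{IJ}$ multiplied by a coefficient. Say that $(I,J)$ meets $(i,s)$ if $i\in I$ or $s\in J$. According as $(I,J)$ meets both, one or neither of $(i,s)$ and $(j,t)$, the coefficient is
$$1,\qquad -\frac m{n-m},\qquad \frac{m^2}{(n-m)^2}+\frac{n^2}{(n-m)^2(n-m-1)} .$$
The first case occurs for a fraction at most $4m^2/n^2$ of the pairs $(I,J)$. In the other cases the coefficient is at most $2(m+2)^3/n$ in absolute value. This follows from $n/(n-m)\le m+1$ and $n/(n-m-1)\le m+2$, which hold whenever the denominators are positive. By orthogonality,
$$\mathrm E_{\mathbb Q}\Delta_{is,jt}^2\le\frac C{n^2}\sum_m(m+2)^64^{-m}\le\frac C{n^2}.$$

Let $N$ be the Frobenius norm of this part of $\Gamma$. Then
$$\mathrm E_{\mathbb P}N=\mathrm E_{\mathbb Q}[LN]\le\frac C{n^2}\Big(\mathrm E_{\mathbb Q}\sum\Delta_{is,jt}^2\Big)^{1/2}\le\frac Cn .$$
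Markov's inequality completes the proof. □

## 3.2 Three Models

In all three models, $X$ is uniform on $[-\frac12,\frac12]^d$. Fix a density $\phi=e^{-V}$, where $V$ is smooth and even, $0\le V'\le1$ on $[0,\infty)$, $V'=0$ on $[0,1]$, and $V'=1$ on $[2,\infty)$.

**Model 1.** The response is $Y=\delta|X|^2+\varepsilon$, where $\varepsilon$ is independent of $X$ with density $\phi$.

Call this law $\mathbb P$, so that $\ell(u,y)=\phi(y-\delta|u|^2)/f_Y(y)$. Fix $\delta>0$ so small that $\delta|u|^2\le1$ on the cube, $|\ell-1|\le1/2$, and
$$a(y):=y\,\ell(0,y)$$
is strictly increasing. The last requirement can be met because $\partial_y\ell(0,y)$ is $O(\delta)$ and vanishes for $|y|\ge3$. Note that $\mathrm Ea(Y)=\int y\phi(y)\,dy=0$.

The density $\phi$ is nondecreasing on $(-\infty,0]$, nonincreasing on $[-1,\infty)$, and exponential beyond $2$. Consequently,
$$y\{\ell(u,y)-\ell(0,y)\}\ge\delta|u|^2\,1\{y>3\}\qquad\text{for all }y\text{ and all }u\text{ in the cube}. \tag{III.4}$$

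**Model 2.** The pair $(X,Y)$ has law $\mathbb Q$, and the observed response is $a(Y)$.

**Model 3.** The pair $(X,Y)$ has law $\mathbb Q$, and the observed response is $a_*(Y)$. Here $a_*$ is bounded and strictly increasing with $\mathrm Ea_*(Y)=0$. It satisfies $a_*\le-1$ on $(-\infty,3]$ and $a_*\ge1$ on $(3,\infty)$. For instance, one may center the sum of $\arctan y$ and a large multiple of $1\{y>3\}$.

Each model has the additive form used by Kaukis (2016). The errors are i.i.d., continuous and centered, and have all moments. In each model, $g(0)=0$.

**Theorem 3.2.1.** *There are $c>0$ and $n_0$, depending only on $d$, such that for $n\ge n_0$, every estimator (III.1) satisfies*
$$P\big(|\hat g_w-g(0)|>c\,n^{-2/(4+d)}\big)\ge c$$
*under at least one of Models 1, 2 and 3.*

*Proof.* Put $b=n^{-1/(4+d)}$ and $\eta=c_*b^2$. Call the event $|\hat g_w|>\eta$ a failure, and suppose that it has probability at most $\epsilon$ in all three models.

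Constants $c,C$ below depend only on $d$. First, $\epsilon$ is fixed so small that every quantity $C\epsilon$ below is less than $1/100$. Constants in $O(\cdot)$ may depend on $d$ and $\epsilon$, but not on $c_*$ or $w$. The constant $c_*$ is chosen at the end, and $n$ is then taken so large that $n^{-1/2}\log^2n\le\eta<1/2$.

*Step 1: fixing the design and the order statistics.* There is a realization of $\mathcal G$ with the following properties.

1. The conditional failure probability is at most $100\epsilon$ in each model.
2. The inequality of Lemma 3.1.2(c) holds.
3. Each of $[1,2]$ and $[-2,-1]$ contains at least $cn$ of the $y_s$, and $\max_s|y_s|\le2\log n$.
4. $\max_s|n^{-1}\sum_i\ell_{is}-1|\le\sqrt{\log n/n}$.
5. At most $Cnb^d=Cb^{-4}$ of the predictors satisfy $|X_i|\le b$.

Indeed, property 2 and the Model 1 part of property 1 hold together with $\mathbb P$-probability at least $0.98$. The others hold together with $\mathbb Q$-probability at least $0.9$, by the inequalities of Markov and Hoeffding and the exponential tails of $Y$. Lemma 3.1.2(a) shows that these two events intersect.

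From now on, all probabilities are conditional on this realization. The matrix $w$ is fixed and is the same in all three models. In Models 2 and 3, $S$ is uniform.

*Step 2: large entries are rare.* Let $W=\sum_iw_{iS_i}$. In Model 3, the event $W=0$ is a failure, since the estimate is then the median response. So under uniform $S$, a median of $W$ is positive. Rescale $w$ to make that median one. Lemma 3.1.1(a) gives
$$\sum_{i,s}\min(w_{is},1)\le16n. \tag{III.5}$$

Call an entry heavy if it exceeds $4\|a_*\|_\infty+2$, and let $(i,s)$ be heavy. Starting from a uniform $S$, make one exchange, if needed, so that $S_i=s$. The result is uniform subject to $S_i=s$.

Apart from $(i,s)$, the exchange introduces at most one entry. Any specified entry is introduced with probability at most $1/\{n(n-1)\}$. By (III.5), the introduced entry exceeds one with probability at most $16/(n-1)$. Hence
$$P(S_i=s,\ W-w_{is}\le2)\ge\frac1{3n}.$$
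These events are disjoint for distinct heavy entries, and each forces $|\hat g_w|\ge1/2$ in Model 3. Thus there are at most $C\epsilon n$ heavy entries.

Together with (III.5), Lemma 3.1.2(b) and Markov's inequality, this gives
$$P(W>1/\epsilon)\le C\epsilon\quad\text{in all three models}. \tag{III.6}$$

*Step 3: the rows are close to a single row.* Write $a_s=a(y_s)$, $M_{is}=a_sw_{is}$ and $\eta'=\eta/\epsilon$. By property 1 for Model 2 and by (III.6), under uniform $S$,
$$P\Big(\Big|\sum_iM_{iS_i}\Big|>\eta'\Big)\le C\epsilon .$$
So Lemma 3.1.1(b) applies to $M/\eta'$.

Choose independently and uniformly a row $j$, a column $s_+$ with $y_{s_+}\in[1,2]$, and a column $s_-$ with $y_{s_-}\in[-2,-1]$. By Step 2, property 3 and Markov's inequality, some choice satisfies all of the following.

- Row $j$ has no heavy entry, $\sum_sw_{js}\le C$, and $w_{js_\pm}\le C/n$.
- At most $C\epsilon n$ pairs $(i,s)$ have $|D_{ijss_+}|>2\eta'$. Call these pairs exceptional. The sum of $D_{ijss_+}^2$ over the other pairs is $O(n\eta^2)$.
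- No $i$ has $|D_{ijs_+s_-}|>2\eta'$, and $\sum_iD_{ijs_+s_-}^2=O(\eta^2)$.

Put $x_{is}=w_{is}-w_{js}$. Since $a_{s_+}>0>a_{s_-}$,
$$D_{ijs_+s_-}=|a_{s_+}|x_{is_+}+|a_{s_-}|x_{is_-}.$$
Both terms on the right are at least $-C/n$, because $w\ge0$. Hence $|a_{s_+}x_{is_+}|\le|D_{ijs_+s_-}|+C/n$, and so
$$|a_sx_{is}|\le|D_{ijss_+}|+|D_{ijs_+s_-}|+C/n .$$

Now reset $x_{is}$ to zero on the exceptional pairs, and define $w'_{is}=w_{js}+x_{is}\ge0$. Since $|y_s|/2\le|a_s|\le3|y_s|/2$,
$$\sum_{i,s}(a_s^2+y_s^2)\,x_{is}^2=O(n\eta^2). \tag{III.7}$$
In each model, the probability that some $(i,S_i)$ is exceptional is at most $C\epsilon$.

*Step 4: comparing Models 1 and 2.* In Model 1, with probability at least $0.9$, there is no failure, no exceptional pair occurs, and $W\le1/\epsilon$. On this event,
$$\sum_sw_{js}y_s+\sum_ix_{iS_i}y_{S_i}=O(\eta).$$
By property 2, (III.7) and Chebyshev's inequality, the second sum is within $O(\eta)$ of $n^{-1}\sum_{i,s}x_{is}y_s\ell_{is}$ with probability at least $1/2$. The two events intersect.

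By properties 3 and 4 and the bound $\sum_sw_{js}\le C$, the first sum is within $O(\eta)$ of $n^{-1}\sum_{i,s}w_{js}y_s\ell_{is}$. This gives the deterministic relation
$$\frac1n\sum_{i,s}w'_{is}\,y_s\,\ell(X_i,y_s)=O(\eta).$$

For a uniform permutation, $\sum_ia_{S_i}x_{iS_i}$ has mean $n^{-1}\sum_{i,s}a_sx_{is}$ and variance at most $(n-1)^{-1}\sum_{i,s}a_s^2x_{is}^2$ (Hoeffding 1951). The same reasoning in Model 2 therefore gives
$$\frac1n\sum_{i,s}w'_{is}\,y_s\,\ell(0,y_s)=O(\eta).$$

Subtract the two relations and apply (III.4). With $u_i=n^{-1}\sum_{s:\,y_s>3}w'_{is}$, the result is
$$\sum_i|X_i|^2u_i=O(\eta). \tag{III.8}$$
Also, by (III.7) and the Cauchy-Schwarz inequality,
$$\sum_iu_i^2\le\frac Cn+\frac2n\sum_i\sum_{s:\,y_s>3}x_{is}^2=O(\eta^2). \tag{III.9}$$

*Step 5: the contradiction.* In Model 3, with probability at least $1/4$, there is no failure, no exceptional pair occurs, and $W\ge1$. On this event, $U=\sum_iw'_{iS_i}1\{y_{S_i}>3\}$ satisfies
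$$\|a_*\|_\infty U-(W-U)\ge-\eta W,$$
so $U\ge c$. Since $U\ge0$ always, $\sum_iu_i=\mathrm EU\ge c$.

On the other hand, property 5, (III.8) and (III.9) give
$$\sum_iu_i\le b^{-2}\sum_i|X_i|^2u_i+(Cb^{-4})^{1/2}\Big(\sum_iu_i^2\Big)^{1/2}=O(\eta/b^2)=O(c_*).$$
This is impossible for small $c_*$. The theorem follows with constant $\min(c_*,\epsilon)$. □

The order is sharp. All three models satisfy the assumptions of Theorem 2.1.1 with $p=2$ and any $\beta$. The case $\beta=2$ attains $n^{-2/(4+d)}$ with the normal kernel, while signed kernels attain every exponent below $1/2$ on these same models.

# CHAPTER IV

# CONCLUSIONS AND FUTURE WORK

## 4.1 Conclusions

For one predictor and a nonnegative kernel, no deterministic choice of $\psi\ge0$ and $h$ in (I.1) has worst case mean squared error $o(n^{-4/5})$ at the center of the design. This holds even when the weights are designed for three known models.

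Response ranks are nevertheless valuable under heavy tails. On $\mathcal P$ with $d=1$ and $\beta=2$, the weights $r_i^{1/5}$ retain the rate $n^{-2/5}$ for every $p>5/3$. After trimming and bandwidth selection, they give the best tail exponent available to any rate optimal estimator, up to constants. Weights based only on predictor ranks have polynomial tails, and their mean absolute error is worse by a power of $n$ when $5/3<p<2$.

## 4.2 Future Work

All of the bounds here are pointwise, and integrated lower bounds remain to be found. Theorem 3.2.1 does not cover bandwidths selected from the responses, such as those given by cross-validation. Its proof also uses three different error laws, so it leaves open the case of errors known to be normal.

The tail bounds require $A(y)$ to be bounded. Normal errors around a nonconstant regression function are therefore covered only by Theorem 2.1.1. Finally, it is not known whether the logarithm at $\gamma=\kappa$ is necessary.
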